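# Rearranging Several Rolling Balls on a Cable Suspended Plate Using Small Oscillations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how many loose balls can be positioned at once on a flat plate slung from three quadrotors. The balls are spherically symmetric, roll without slipping or dissipation, and are grouped into classes by their known inertia ratios. A motion of the plate acts on the position, velocity and spin of each ball by a volume preserving affine map. We find all the combinations of maps that occur, and show that arbitrarily small motions produce them. It follows that balls at rest can be moved to rest at every nearby placement if and only if the centres in each class are affinely independent. This allows three identical balls, four homogeneous balls whose radii are not all equal, and any number of balls with distinct inertia ratios. From almost every state close enough to rest, five identical balls can be steered asymptotically to rest at a prescribed nearby placement, whereas six cannot be brought to rest at all. The inputs for these tasks are open loop, keep the cables taut, and work for every positive coefficient of friction.

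## I. Introduction

Teams of quadrotors can carry a load on cables, and a flat plate is among the simplest carriers, since its cargo need not be grasped. Trajectory planning and tracking for a cable suspended rigid body are treated in [2], [3]. In [1], Nair, Banavar and Maithripala place a ball, modelled as a frictionless point mass, on a plate slung from three quadrotors. They decouple the plate from the vehicles and design a feedback to level the plate, hold its height and centre the ball. A single rolling ball is studied on a turntable in [4], and on a general moving surface in [5].

Several objects on one plate have been considered in other settings. In [6], [7], sliding parts are manipulated by vibrating a rigid plate, using the nonlinearity of Coulomb friction. In [8], passive wheeled vehicles are dispersed by shaking their platform. In [9], a learned policy keeps up to five steel spheres from falling off a plate on a wheel-legged robot, without assigning them positions. The use of differing parameters to steer many systems with one input is the subject of ensemble control. It is applied in [10] to approximate steering of the kinematic plate-ball system, and developed by Lie algebraic methods in [11].

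Here we ask which arrangements of several balls the suspended plate can produce. To our knowledge, the works above and their successors do not answer this. With the frictionless model of [1], two balls cannot be rearranged at all (Remark 1). We therefore let the balls roll. The equations of a rolling ball are affine in its state, so the mechanism of [6], [7] is absent, and the linearization at rest is uncontrollable. We nevertheless obtain the exact set of maps that the plate can induce (Theorem 1), a necessary and sufficient condition for moving from one resting arrangement to another (Theorem 2), and the exact number of slowly moving balls that can generically be brought to rest (Theorem 3).

The approach is as follows. Rocking and yawing the plate together gives each ball a spin that depends on its position, and a further tilt converts this spin into rolling velocity. We compute the averaged effect of such motions and enlarge it by the extension technique of Jurdjevic and Kupka [12]. Approximate steering is made exact by a fixed point argument of the kind used in [14]. The plate motion is then generated by the quadrotors as in [1], [2].

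Section II describes the system and derives its equations. Section III constructs the controls and proves the theorems. Section IV gives examples.

## II. Problem Formulation

We keep the notation of [1] for the carrier. The plate has mass $m_p$, inertia $J_p$, centre of mass $o_p$, attitude $R_p$ and body angular velocity $\Omega_p$. Massless cables of lengths $l_i$ and directions $q_i$ are attached at three non-collinear points $x_i$ in the plane of the plate. The $i$th quadrotor has mass $m_i$, inertia $J_i$, position $o_i=o_p+R_px_i+l_iq_i$ and attitude $R_i$. Its inputs are a thrust $f_i$ along $R_ie_3$ and a moment $M_i$. We write $\hat xy=x\times y$ and
$$E=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\qquad S=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

The plate carries $N$ spherically symmetric balls. Ball $k$ has mass $m_{b,k}$, radius $a_k>0$ and moment of inertia $I_k>0$. It rolls without slipping, and its point of contact transmits no torque. Its *inertia ratio* is
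$$\kappa=\frac{I_k}{I_k+m_{b,k}a_k^2}\in(0,1).$$
A homogeneous ball has $\kappa=2/7$ and a thin shell has $\kappa=2/5$. Balls with the same ratio form a *class*, and $\kappa_1,\dots,\kappa_n$ are the distinct ratios present.

The state of a ball is $(r,v,s)\in\mathbb R^5$. Here $r\in\mathbb R^2$ is the contact point in the plate frame, $v=\dot r$, and the *spin* $s$ is the radius times the component of the ball's absolute angular velocity normal to the plate. The orientation of a ball does not affect its motion and is not controlled. A ball on a stationary plate is *at rest* if $v=0$ and $s=0$.

A *placement* is a tuple $\mathbf r=(r_1,\dots,r_N)$. We fix an open set $\mathcal P$ of placements in which the balls are disjoint, the contact points are interior to the plate, and the joint centre of mass of the plate and balls projects into the interior of the triangle $x_1x_2x_3$. We also fix any positive coefficient of friction.

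A *flight* is a smooth solution of the full system along which $\mathbf r\in\mathcal P$, all tensions and thrusts are positive, and all contact forces lie strictly inside their friction cones. The carrier is at *hover* if $(o_p,R_p)=(0,I)$, $q_i=e_3$, $R_i=I$, and the corresponding velocities vanish. The objective is to decide which states of the balls can be joined by a flight from hover to hover.

### A. Equations of Motion

Consider one ball, with mass $m_b$, radius $a$, moment of inertia $I_b$ and ratio $\kappa$. Fix a point $c\in\mathbb R^2$ of the plate's plane, and put
$$y=r-c,\quad o_c=o_p+R_pEc,\quad \Omega_p=ESw+\zeta e_3,\quad \alpha=E^TR_p^T(\ddot o_c+ge_3).$$
Thus $w\in\mathbb R^2$ is the rate of tilt and $\zeta$ is the rate of yaw. With $Dx=\dot x+\zeta Sx$, any $x(t)\in\mathbb R^2$ and $\beta(t)\in\mathbb R$ satisfy
$$\frac{d}{dt}R_p(Ex+\beta e_3)=R_p\big(E(Dx+\beta w)+(\dot\beta-w^Tx)e_3\big).\tag{1}$$

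The centre of the ball is $o_b=o_c+R_p(Ey+ae_3)$. Set $\bar v=Dy+aw$. Applying (1) twice gives
$$E^TR_p^T(\ddot o_b+ge_3)=D\bar v-ww^Ty+\alpha.$$
Write the angular velocity $\omega_b$ of the ball as $a\omega_b=R_p(E\chi+se_3)$. The rolling constraint is $\bar v+S\chi=\zeta Sy$, that is, $\chi=S\bar v+\zeta y$. The torque balance about the centre is
$$I_b\dot\omega_b=-aR_pe_3\times m_b(\ddot o_b+ge_3).$$
Its tangential and normal parts are
$$\kappa(D\chi+sw)=-(1-\kappa)S(D\bar v-ww^Ty+\alpha),\qquad \dot s=w^T\chi.$$
In terms of
$$p=\bar v-\kappa\zeta Sy=v+(1-\kappa)\zeta Sy+aw,\tag{2}$$
these equations become
$$\boxed{\begin{aligned}Dy&=p+\kappa\zeta Sy-aw,\\ Dp&=(1-\kappa)(ww^Ty-\alpha)+\kappa sSw,\\ \dot s&=w^TSp+(1-\kappa)\zeta w^Ty.\end{aligned}}\tag{3}$$
Note that $p=v$ whenever $\Omega_p=0$.

For a given motion of the plate, (3) is affine in $(r,p,s)$. Its linear part has zero trace and depends on the ball only through $\kappa$. Its forcing is affine in $a$. The flow therefore acts on the vector $(r,p,s,1,a)\in\mathbb R^7$ by an element of the connected group
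$$\mathbb G=\left\{\begin{bmatrix}A&C\\0&I_2\end{bmatrix}:A\in SL(5,\mathbb R),\ C\in\mathbb R^{5\times2}\right\},$$
and this element is the same for all balls of a class. The Lie algebra of $\mathbb G$ is denoted by $\mathfrak g$.

Let $\|\cdot\|_6$ be the largest supremum norm among the derivatives of orders $0,\dots,6$. A *manoeuvre* is a smooth curve $(o_p,R_p)$ on a compact interval that equals $(0,I)$ near both ends. Its *size* is $\|(o_p,R_p-I)\|_6$. Its *transition* is the element of $\mathbb G^n$ whose $j$th component carries the initial value of $(r,v,s,1,a)$ to the final value, for the balls of class $j$. Concatenation multiplies transitions and preserves any bound on the size.

**Remark 1.** Let $\Delta$ be the vector joining two frictionless point masses on the plate. It is tangent to the plate and $\ddot\Delta$ is normal to it, so $\frac{d^2}{dt^2}|\Delta|^2=2|\dot\Delta|^2$. If both masses start and finish at rest, integration gives $\dot\Delta\equiv0$.

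**Remark 2.** In the linearization of (3) at rest, $\dot s=0$ and $\dot p=-(1-\kappa)\alpha$. All spins, and all differences between the vectors $p/(1-\kappa)$ of two balls, are therefore uncontrollable to first order.

## III. Control Design

We first regard the motion of the plate as the input to (3). The quadrotors are restored in Section III-C.

### A. Design of the Elementary Strokes

Fix $\gamma\in(0,1]$. A *pattern* is a pair of smooth functions $\psi:[0,T]\to\mathbb R$ and $\vartheta:[0,T]\to\mathbb R^2$ that vanish near the ends, with $\|\psi\|_6\le\gamma$. No bound is placed on $T$ or $\vartheta$. The pattern is *balanced* if $\int\vartheta\,dt=\int t\vartheta\,dt=0$. In that case $\ddot\xi=g\vartheta$ has a solution $\xi$ that vanishes near both ends.

A *stroke* consists of a balanced pattern and a pivot $c\in\{0,c_0\}$, where $c_0=(1,0)^T$. At amplitude $\epsilon>0$ it defines the manoeuvre
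$$o_c=E(c+\epsilon\xi),\qquad R_p=\exp\big(\epsilon\widehat{ES\vartheta}\big)\exp(\psi\hat e_3).\tag{4}$$
The plate yaws about the pivot and tilts slightly, while the pivot accelerates to offset the component of gravity along the plate.

Put $P(t)=e^{-\kappa\psi(t)S}$. For any pattern define
$$\begin{gathered}\bar P=\int P\,dt,\qquad h=\kappa S\int(P-I)\vartheta\,dt,\qquad d=\int\dot P\vartheta\,dt,\\ b=(1-\kappa)\int\dot\psi P\dot\vartheta\,dt,\qquad B=(1-\kappa)\int(\dot\vartheta-\kappa\dot\psi S\vartheta)(P\dot\vartheta)^Tdt.\end{gathered}\tag{5}$$
These quantities add when patterns are concatenated. A subscript $j$ will indicate that $\kappa=\kappa_j$.

During a stroke we use the variables
$$z=c+e^{(1-\kappa)\psi S}(r-c),\qquad \rho=\epsilon^{-1}e^{\psi S}p-\kappa sS\vartheta,\qquad Z=(z,\rho,s,1,a).\tag{6}$$
At both ends of the stroke, $Z=(r,v/\epsilon,s,1,a)$ for either pivot.

**Claim 1.** *During a stroke, $\dot Z=\epsilon H(t,\epsilon)Z$ with $H$ smooth up to $\epsilon=0$. The stroke multiplies $Z$ by $I+\epsilon G+O(\epsilon^2)$, where $G\in\mathfrak g$ is the matrix of the field*
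$$\dot z=\bar P\rho+hs+ad,\qquad\dot\rho=B(z-c),\qquad\dot s=b^T(z-c).\tag{7}$$

*Proof.* The first factor of $R_p$ in (4) has body angular velocity
$$\epsilon ES\dot\vartheta-\tfrac12\epsilon^2\,ES\vartheta\times ES\dot\vartheta+O(\epsilon^3),$$
whose second term is parallel to $e_3$. Also, $\ddot o_c+ge_3=g(e_3+\epsilon E\vartheta)$ is parallel to $R_pe_3$ up to $O(\epsilon^3)$. Hence
$$e^{\psi S}w=\epsilon\dot\vartheta+O(\epsilon^3),\qquad\zeta=\dot\psi+O(\epsilon^2),\qquad\alpha=O(\epsilon^3).$$
Set $\tilde y=e^{\psi S}y$ and $\tilde p=\epsilon^{-1}e^{\psi S}p$. Up to $\epsilon^2$ times terms that are linear in $Z$ and smooth in $(t,\epsilon)$, equations (3) read
$$\begin{aligned}\dot{\tilde y}&=\kappa\dot\psi S\tilde y+\epsilon(\tilde p-a\dot\vartheta),\\ \dot{\tilde p}&=\kappa sS\dot\vartheta+\epsilon(1-\kappa)\dot\vartheta\dot\vartheta^T\tilde y,\\ \dot s&=\epsilon(1-\kappa)\dot\psi\dot\vartheta^T\tilde y.\end{aligned}$$
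Since $z-c=P\tilde y$ and $\rho=\tilde p-\kappa sS\vartheta$, we obtain, with remainders of the same kind,
$$\begin{aligned}\dot z&=\epsilon P(\rho+\kappa sS\vartheta-a\dot\vartheta),\\ \dot\rho&=\epsilon(1-\kappa)(\dot\vartheta-\kappa\dot\psi S\vartheta)(P\dot\vartheta)^T(z-c),\\ \dot s&=\epsilon(1-\kappa)\dot\psi(P\dot\vartheta)^T(z-c).\end{aligned}$$
Integrating the coefficients, and using $\int\vartheta=0$ and $-\int P\dot\vartheta=\int\dot P\vartheta$, gives (7). $\square$

Taking all classes together, each stroke has a *generator* in $\mathfrak g^n$. Let $\Gamma$ be the set of generators and $\mathcal C$ the closed convex cone that it generates. A stroke cannot be run for a negative time, so we must find out which elements of $\mathcal C$ occur with both signs. When a field is written below, the derivatives not displayed are zero.

**Claim 2.** *The cone $\mathcal C$ contains the element $\mathbf A$ that equals $\dot z=\rho$ in every class. For each $j$, it also contains every element that vanishes outside class $j$ and in class $j$ has the form*
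$$\dot z=hs+ad,\qquad\dot\rho=K(z-c),\qquad\dot s=b^Tz,\tag{8}$$
*with arbitrary $h,d,b\in\mathbb R^2$, $K\in\mathbb R^{2\times2}$ and $c\in\{0,c_0\}$.*

*Proof.* The zero pattern of unit length gives $\mathbf A$. The rest takes three steps.

**Step 1: The vectors $(h_j,d_j,b_j)_{j\le n}$ of all patterns span $\mathbb R^{6n}$.** Since $S\dot P=\kappa\dot\psi P$, integration by parts gives
$$b=-\frac{1-\kappa}{\kappa}S\int\ddot P\vartheta\,dt.$$
Thus $h,d,b$ are fixed invertible matrices times the integrals of $(P-I)\vartheta$, $\dot P\vartheta$ and $\ddot P\vartheta$. Identify $\mathbb R^2$ with $\mathbb C$, so that $P_j^T=e^{i\kappa_j\psi}$. Since $\vartheta$ is arbitrary, a linear functional annihilating all these vectors yields complex numbers $\lambda_j,\lambda_j',\lambda_j''$ such that
$$\sum_j\lambda_j(e^{i\kappa_j\psi}-1)+\sum_j\big(i\kappa_j\dot\psi\lambda_j'+(i\kappa_j\ddot\psi-\kappa_j^2\dot\psi^2)\lambda_j''\big)e^{i\kappa_j\psi}=0$$
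at all times and for all permitted $\psi$.

At a given instant, $(\psi,\dot\psi,\ddot\psi)$ can be any triple near zero. The functions $1,e^{i\kappa_1\psi},\dots,e^{i\kappa_n\psi}$ of $\psi$ are linearly independent on any interval. The coefficient of $\ddot\psi$ therefore gives $\lambda_j''=0$. The coefficient of $\dot\psi$ then gives $\lambda_j'=0$, and finally $\lambda_j=0$.

**Step 2: The terms $K(z-c)$.** Given any pattern $(\psi,\vartheta)$, concatenate four copies in which $\vartheta$ is multiplied by $\lambda,-\lambda,-\lambda,\lambda$. The result is balanced, and its generator is
$$\dot z=4\bar P_j\rho,\qquad\dot\rho=4\lambda^2B_j(z-c).$$
Divide by $4\lambda^2$ and let $\lambda\to\infty$. This shows that $\mathcal C$ contains the tuple of fields $\dot\rho=B_j(z-c)$, for every pattern and either pivot.

Now fix a pattern $(\psi,\vartheta)$ with vectors $b_j$, a vector $\vartheta_0\in\mathbb R^2$, and a positive integer $\nu$. Form a new pattern by raising the tilt from $0$ to $\vartheta_0$ without yaw, running $\nu^2$ copies of $(\psi,\vartheta_0+\vartheta/\nu)$, and lowering the tilt without yaw. The two ramps do not depend on $\nu$. By (5), the new pattern has the matrices
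$$B_j^{\rm new}=-\nu\,\kappa_jS\vartheta_0b_j^T+O(1).\tag{9}$$
Dividing by $\nu$ and passing to the limit, we find that $\mathcal C$ contains the tuple $\dot\rho=-\kappa_jS\vartheta_0b_j^T(z-c)$. Replacing $\vartheta_0$ by $-\vartheta_0$ gives its negative, so $\mathcal C$ contains the linear span of these tuples. By Step 1, that span consists of all tuples $\dot\rho=K_j(z-c)$.

**Step 3: The remaining terms.** Any pattern can be balanced by appending an interval on which $\psi=0$. This leaves $h_j,d_j,b_j$ unchanged. Take $c=0$ and multiply $\vartheta$ by $\lambda\in\mathbb R$. In (7), $\bar P_j$ is unchanged, $h_j,d_j,b_j$ are multiplied by $\lambda$, and $B_j$ is multiplied by $\lambda^2$. Cancel the $B_j$ terms using Step 2, divide by $|\lambda|$, and let $\lambda\to\pm\infty$. We obtain both signs of the tuple $\dot z=h_js+ad_j$, $\dot s=b_j^Tz$. Step 1 completes the proof. $\square$

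### B. Design of the Plate Motion

A *word* is a finite list of generators $G_1,\dots,G_\ell\in\Gamma$ with positive times $t=(t_1,\dots,t_\ell)$. Its *path* from $\Phi\in\mathbb G^n$ follows $\dot\Phi=G_i\Phi$ for time $t_i$, for $i=1,\dots,\ell$ in turn. It ends at $\Psi(t)\Phi$, where
$$\Psi(t)=e^{t_\ell G_\ell}\cdots e^{t_1G_1}.$$
Let $\Pi$ be the projection $Z\mapsto(z,s)$. To keep positions and spins nearly fixed, we confine paths to the open set
$$\mathcal O=\{\Phi\in\mathbb G^n:\|\Pi\Phi_j-\Pi\|<\gamma\text{ for all }j\}.$$
We need the following form of Krener's theorem.

**Theorem** ([13]; see also [15, Ch. 8]). *Let a finite set $\Gamma_0$ generate the Lie algebra of a matrix Lie group. For every $\tau>0$ there are $G_1,\dots,G_\ell\in\Gamma_0$ and positive times with sum less than $\tau$ at which $\Psi$ is a submersion.*

**Claim 3.** *Some word has a path from $I$ to $I$ inside $\mathcal O$, with $\Psi$ a submersion at its times.*

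*Proof.* For $\Phi\in\mathcal O$, let $\mathcal R(\Phi)$ be the closure in $\mathcal O$ of the set of endpoints of paths from $\Phi$ that stay in $\mathcal O$. Such a path stays in $\mathcal O$ when its starting point is perturbed slightly. Hence $\Phi'\in\mathcal R(\Phi)$ implies $\mathcal R(\Phi')\subset\mathcal R(\Phi)$.

Let $\mathcal W$ consist of the elements $Y$ of the Lie algebra generated by $\Gamma$ with the following property: whenever an arc $\{e^{\tau Y}\Phi:0\le\tau\le t\}$ lies in $\mathcal O$, its endpoint lies in $\mathcal R(\Phi)$. Clearly $\Gamma\subset\mathcal W$. We use two facts.

1. *$\mathcal W$ is a closed convex cone, and $\mathcal W_0=\mathcal W\cap-\mathcal W$ is a Lie algebra.* The arcs of a limit, a sum or a bracket are uniform limits of concatenated arcs, by continuity and by the product and commutator formulas for the exponential. Since $\mathcal O$ is open, the approximating arcs eventually lie in it.

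2. *If $Y\in\mathcal W$, $Y'\in\mathcal W_0$ and $\Pi Y_j'=0$ for all $j$, then $e^{Y'}Ye^{-Y'}\in\mathcal W$.* Left multiplication by $e^{\tau Y'}$ preserves $\mathcal O$ for every real $\tau$. We may therefore follow $-Y'$, then $Y$, then $Y'$ without leaving $\mathcal O$.

By the first fact and Claim 2, $\mathbf A\in\mathcal W$ and the fields (8) lie in $\mathcal W_0$. Fix $j$, and let $Y'$ be the field $\dot\rho=\lambda Kz$ in class $j$. Conjugating $\mathbf A$ by $e^{Y'}$ changes only its $j$th component, which in the variables $(z,\rho)$ becomes
$$\begin{bmatrix}-\lambda K&I\\-\lambda^2K^2&\lambda K\end{bmatrix}.$$
Cancel the lower left block using (8), divide by $|\lambda|$, and let $\lambda\to\pm\infty$. Then $\mathcal W_0$ contains, in class $j$ alone, the field
$$\dot z=-Kz,\qquad\dot\rho=K\rho.\tag{10}$$

If $b^Th=0$, the commutator of $\dot z=hs$ and $\dot s=b^Tz$ is $\dot z=hb^Tz$. So $\mathcal W_0$ contains $\dot z=Sz$ in class $j$, and by (10) it contains $\dot\rho=S\rho$ in class $j$. This last field is annihilated by $\Pi$. Its flow for time $\pi$ sends $\rho$ to $-\rho$, so conjugation by that flow reverses the sign of the $j$th component of $\mathbf A$. Every choice of signs for the components of $\mathbf A$ therefore belongs to $\mathcal W$. Averaging two such choices shows that $\dot z=\rho$, in class $j$ alone, belongs to $\mathcal W_0$. Its commutators with (10) give all fields $\dot z=K\rho$.

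In class $j$, the algebra $\mathcal W_0$ now contains every matrix unit that links a coordinate of $z$ with a coordinate of $(\rho,s)$, in either direction. These generate $\mathfrak{sl}(5,\mathbb R)$. By (8), it also contains $\dot\rho=Kc_0$ and $\dot z=ad$, whose commutators with $\mathfrak{sl}(5,\mathbb R)$ fill the last two columns. Thus $\mathcal W=\mathfrak g^n$. In particular, a finite subset of $\Gamma$ generates $\mathfrak g^n$, and $\mathcal R(I)$ is a neighbourhood of $I$.

By Krener's theorem, choose a word of small total time at which $\Psi$ is a submersion. As its times vary slightly, the points $\Psi(t)^{-1}$ fill an open subset of $\mathcal R(I)$, and the corresponding paths from $\Psi(t)^{-1}$ to $I$ lie in $\mathcal O$. By the definition of $\mathcal R(I)$, some word leads from $I$ to a point of this open set within $\mathcal O$. The concatenation of the two words has the required properties. $\square$

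**Theorem 1.** *Let $\kappa_1,\dots,\kappa_n\in(0,1)$ be distinct, and let $\delta,L>0$.*

*(a) There are a neighbourhood $U$ of $I$ in $\mathbb G^n$ and a number $\eta>0$ with the following property. Each element of $U$ is the transition of a manoeuvre of size at most $\delta$ and duration at least $1$, during which every ball of these classes with $|r(0)|,|s(0)|,a\le L$ and $|v(0)|\le\eta$ satisfies*
$$\|r-r(0)\|_6\le\delta,\qquad\sup_t|s(t)-s(0)|\le\delta.\tag{11}$$

*(b) The transitions of the manoeuvres of size at most $\delta$ are exactly the elements of $\mathbb G^n$.*

*Proof.* (a) Take the word of Claim 3, with $\gamma$ to be chosen below. On a small closed coordinate ball $\mathcal D$ centred at $I$, the map $\Psi$ has a smooth right inverse $\Phi\mapsto t(\Phi)$. We take $\mathcal D$ small enough that these times are positive and the corresponding paths from $I$ lie in $\mathcal O$.

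For $\Phi\in\mathcal D$, replace the $i$th letter of the word by $\lfloor t_i(\Phi)/\epsilon\rfloor$ repetitions of its stroke at amplitude $\epsilon$. To make the result continuous in $\Phi$, follow these repetitions by a partial stroke. Let $\lambda$ be the fractional part of $t_i(\Phi)/\epsilon$, and let $T$ be the length of the stroke. If $\lambda\le\frac12$, hold the plate still for time $2\lambda T$. Otherwise, run the stroke with its pattern multiplied by $2\lambda-1$. The effect of the partial stroke on $Z$ passes continuously from the identity to that of a full stroke, and equals $I+O(\epsilon)$ uniformly in $\lambda$.

Let $\Psi_\epsilon(\Phi)\in\mathbb G^n$ be the effect of the whole manoeuvre on $Z$. It is continuous in $\Phi$. By Claim 1 and the convergence of Euler products, $\Psi_\epsilon(\Phi)=\Phi+O(\epsilon)$ uniformly on $\mathcal D$. For the same reason, the flow of $Z$ stays within $O(\epsilon)$ of the path of the word at all intermediate times.

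Let $\Phi^*$ lie in the ball $\frac12\mathcal D$ of half the radius. For all small $\epsilon$, independently of $\Phi^*$, the map
$$\Phi\mapsto\Phi-\Psi_\epsilon(\Phi)+\Phi^*,$$
written in coordinates, sends $\mathcal D$ into itself. Brouwer's theorem gives $\Phi$ with $\Psi_\epsilon(\Phi)=\Phi^*$. Returning from $v/\epsilon$ to $v$ is an automorphism of $\mathbb G^n$, so it carries $\frac12\mathcal D$ onto a neighbourhood $U$ of $I$. Every element of $U$ is thus a transition.

Set $\eta=\epsilon$. The balls in the statement have $|Z(0)|\le3L+2$. For small $\epsilon$, the definition of $\mathcal O$ gives
$$|(z,s)(t)-(r,s)(0)|\le2\gamma(3L+2).$$
Differentiating $\dot Z=\epsilon HZ$ shows that the derivatives of $z$ of orders $1$ to $6$ are $O(\epsilon)$. By (4), (6) and $\|\psi\|_6\le\gamma$, the size of the manoeuvre and both quantities in (11) are at most $C_L\gamma+O(\epsilon)$, where $C_L$ depends only on $L$. Choose first $\gamma$ with $C_L\gamma\le\delta/2$, then the word and $\mathcal D$, and finally $\epsilon$. The duration tends to infinity as $\epsilon\to0$, so it may be assumed to exceed $1$.

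(b) These transitions form a subsemigroup of $\mathbb G^n$. By (a), it contains a symmetric neighbourhood of $I$. Since $\mathbb G^n$ is connected, it is the whole group. $\square$

**Remark 3.** Part (b) concerns equations (3) alone, and does not keep the balls apart or on a finite plate. The estimate (11) is what allows us to do so below.

### C. Design of the Quadrotor Inputs

Given a motion of the plate and the resulting motions of the balls, the inputs are obtained from the allocation of tensions in [1] and the flatness construction of [2].

1. The contact force on ball $k$ is $F_k=m_{b,k}(\ddot o_{b,k}+ge_3)$.

2. The cables must supply the force and torque
$$F=m_p(\ddot o_p+ge_3)+\sum_kF_k,\qquad\tau=J_p\dot\Omega_p+\hat\Omega_pJ_p\Omega_p+\sum_k\widehat{Er_k}R_p^TF_k.$$

3. Take for the cable forces $\mu_i$ the minimum norm solution of $\sum_i\mu_i=F$ and $\sum_i\hat x_iR_p^T\mu_i=\tau$. This system has full row rank because the $x_i$ are not collinear.

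4. Put $q_i=\mu_i/|\mu_i|$, which determines $o_i$, and put $u_i=m_i(\ddot o_i+ge_3)+\mu_i$.

5. Let $R_i$ be the smallest rotation taking $e_3$ to $u_i/|u_i|$, and let $\Omega_i$ be its body angular velocity. Set $f_i=|u_i|$ and $M_i=J_i\dot\Omega_i+\hat\Omega_iJ_i\Omega_i$.

**Claim 4.** *If the plate is held at $(0,I)$ and the placement remains in $\mathcal P$, this procedure gives a flight with the carrier at hover. For each compact $\mathcal K\subset\mathcal P$ there is $\delta_{\mathcal K}>0$ such that any manoeuvre of size at most $\delta\le\delta_{\mathcal K}$, with $\mathbf r(0)\in\mathcal K$ and with (11) holding for all balls, gives a flight from hover to hover. The state of the carrier on these flights tends uniformly to hover as $\delta\to0$.*

*Proof.* On the stationary plate the balls have constant velocities, so $F_k=m_{b,k}ge_3$. The equations for the horizontal components of the $\mu_i$ are then homogeneous and decoupled from those for the vertical components. The minimum norm solution is therefore vertical. Its vertical components are the total weight of plate and balls times the barycentric coordinates of their projected centre of mass, and these are positive. Hence $q_i=e_3$, $R_i=I$ and $f_i>0$.

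All quantities in the procedure are smooth functions of $(o_p,R_p,\mathbf r)$ and their first six derivatives, near the static values with $\mathbf r\in\mathcal K$. The inequalities defining a flight hold strictly at those values. Compactness gives the remaining assertions. $\square$

These flights concatenate smoothly, because the plate is stationary near the ends of each manoeuvre.

### D. Steering the Balls

The centre of ball $k$ in the plate frame is $(r_k,a_k)\in\mathbb R^3$. With $k$ running over class $j$, define
$$\Lambda_j=\Big\{\lambda:\sum_k\lambda_k=\sum_k\lambda_ka_k=0\Big\},\qquad\mathcal N_j(\mathbf r)=\Big\{\lambda\in\Lambda_j:\sum_k\lambda_kr_k=0\Big\}.$$
Thus $\mathcal N_j(\mathbf r)$ is the space of affine relations among the centres of class $j$.

Let $\mathcal V(\mathbf r^0)$ be the linear space of all $\mathbf r$ with $\mathcal N_j(\mathbf r)\supset\mathcal N_j(\mathbf r^0)$ for every $j$. By duality, it consists of the placements
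$$r_k=A_jr_k^0+\beta_j+a_k\beta_j'\qquad(k\text{ in class }j),\tag{12}$$
where $A_j\in\mathbb R^{2\times2}$ and $\beta_j,\beta_j'\in\mathbb R^2$ are arbitrary.

**Theorem 2.** *Let $\mathbf r^0,\mathbf r^1\in\mathcal P$. Some flight from hover to hover takes the balls from rest at $\mathbf r^0$ to rest at $\mathbf r^1$ if and only if*

1. *$\mathcal N_j(\mathbf r^1)=\mathcal N_j(\mathbf r^0)$ for every $j$, and*
2. *$\mathbf r^0$ and $\mathbf r^1$ are joined by a path in $\mathcal P\cap\mathcal V(\mathbf r^0)$.*

*Given such a path and $\delta>0$, the flight can be chosen so that the plate performs a manoeuvre of size at most $\delta$ and the placement stays within $\delta$ of the path.*

*Proof.* Take $c=0$ in (3). For $\lambda\in\Lambda_j$, the forcing terms cancel in the sum
$$\sum_k\lambda_k(r_k,p_k,s_k),\tag{13}$$
which therefore solves a homogeneous linear equation. If $\lambda\in\mathcal N_j(\mathbf r^0)$, this sum vanishes initially and hence throughout the flight. This proves condition 2 and one inclusion in condition 1. The same argument from the final time gives the other inclusion.

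Conversely, assume both conditions and write $\mathcal V=\mathcal V(\mathbf r^0)$. The placements with exactly the same relations as $\mathbf r^0$ are dense in $\mathcal V$, since they include (12) whenever all the $A_j$ are invertible. Approximate the path by a polygon in $\mathcal P\cap\mathcal V$, from $\mathbf r^0$ to $\mathbf r^1$, whose vertices are of this kind. Let $\mathcal K$ be the polygon, and let $L$ bound the radii and the positions on it. Apply Theorem 1(a) with a tolerance below $\delta_{\mathcal K}$ and small compared with $\delta$.

It suffices to traverse one edge $[\mathbf r',\mathbf r'']$ from rest to rest. Its direction $\Delta=\mathbf r''-\mathbf r'$ belongs to $\mathcal V=\mathcal V(\mathbf r')=\mathcal V(\mathbf r'')$. By (12), there are affine maps $\phi_j',\phi_j'':\mathbb R^3\to\mathbb R^2$ with
$$\Delta_k=\phi_j'(r_k',a_k)=\phi_j''(r_k'',a_k)\qquad(k\text{ in class }j).$$
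Consider the two elements of $\mathbb G^n$ that leave $r$ and $s$ unchanged and act by
$$v\mapsto v+\sigma\phi_j'(r,a)\qquad\text{and}\qquad v\mapsto v-\sigma\phi_j''(r,a).$$
For small $\sigma>0$, both lie in $U$ and $\sigma|\Delta_k|\le\eta$ for all $k$. The first gives the balls at $\mathbf r'$ the velocities $\sigma\Delta$. Hold the plate still for time $1/\sigma$, so that the balls roll along the edge to $\mathbf r''$. The second element then stops them. By Claim 4, all three stages are flights. $\square$

**Corollary 1.** *Balls at rest at $\mathbf r^0\in\mathcal P$ can be taken to rest at every nearby placement if and only if the centres in each class are affinely independent. This permits at most four balls in a class, and at most three if their radii are equal. If all inertia ratios are distinct, any two placements in one connected component of $\mathcal P$ can be joined, for every $N$.*

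*Proof.* If some $\mathcal N_j(\mathbf r^0)$ is nonzero, then $\mathcal V(\mathbf r^0)$ is a proper subspace. Otherwise it is all of $\mathbb R^{2N}$, and affine independence persists near $\mathbf r^0$. Centres of balls of equal radius lie in one plane. A class with one ball has no relations at any placement. $\square$

The count changes if the balls are initially moving and rest is required only in the limit. Note that $\dim\Lambda_j\le4$ means that class $j$ has at most five balls if its radii are all equal, and at most six otherwise.

**Theorem 3.** *Let the carrier start at hover.*

*(a) Suppose that $\dim\Lambda_j\le4$ for every $j$. Let $\mathbf r^0,\mathbf r^*$ lie in one connected component of $\mathcal P$, and let $\delta>0$. For almost every initial state of the balls in some neighbourhood of rest at $\mathbf r^0$, there is a flight on $[0,\infty)$, with $\|(o_p,R_p-I)\|_6\le\delta$, that converges to hover with the balls at rest at $\mathbf r^*$. If the centres of each class are affinely independent at $\mathbf r^*$, this state can be reached in finite time.*

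*(b) Suppose that $\dim\Lambda_j\ge5$ for some $j$. For almost every initial state of the balls, no motion of the plate with $\Omega_p\to0$ makes all velocities $v_k$ tend to zero while all positions and spins remain bounded.*

*Proof.* For a state $X\in\mathbb R^{5N}$ of the balls, let $\bar X_j:\Lambda_j\to\mathbb R^5$ be the linear map (13). At hover, $X\mapsto(\bar X_j)_j$ is linear and surjective.

(b) Restrict $\bar X_j$ to a fixed five dimensional subspace of $\Lambda_j$ with a fixed basis. The linear part of (3) has zero trace, so the determinant of this restriction is constant along every motion. It is nonzero for almost every initial state. If $v_k\to0$ and $\Omega_p\to0$ with bounded positions, then $p_k\to0$ by (2). With bounded spins, two rows of the determinant tend to zero while the others stay bounded. This is a contradiction.

(a) Let $\mathcal M$ be the open set of states at hover for which every $\bar X_j$ is injective. For $\Lambda_j\ne0$, the non-injective maps $\Lambda_j\to\mathbb R^5$ form an algebraic set of codimension $6-\dim\Lambda_j\ge2$. Hence $\mathcal M$ has full measure, and its intersection with any connected open set is connected.

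The group $\mathbb G^n$ acts transitively on $\mathcal M$. Indeed, for $X,X'\in\mathcal M$, the bound $\dim\Lambda_j\le4$ gives $A_j\in SL(5,\mathbb R)$ with $\bar X_j'=A_j\bar X_j$. The vectors $X_k'-A_jX_k$ of class $j$ are then annihilated by $\Lambda_j$, so they are an affine function of $a_k$, which supplies the last two columns of the group element. By transitivity, $UX$ is a neighbourhood of $X$ whenever $X\in\mathcal M$ and $U$ is a neighbourhood of $I$.

Let $\mathcal K\subset\mathcal P$ be a compact neighbourhood of a path from $\mathbf r^0$ to $\mathbf r^*$. Let $L\ge1$ bound the radii and the positions in $\mathcal K$. For $i\ge0$, put $\delta_i=2^{-i}\min(\delta,\delta_{\mathcal K})$, and take $U_i,\eta_i$ from Theorem 1(a), with $U_i$ symmetric.

Suppose that $Q$ is a connected open set of states with $\mathbf r\in\mathcal K$, $|v_k|<\eta_i$ and $|s_k|<1$. Call two points of $Q\cap\mathcal M$ equivalent if they are joined by a finite chain in $Q\cap\mathcal M$ whose steps are elements of $U_i$. The equivalence classes are open, so there is only one. By Claim 4, any two points of $Q\cap\mathcal M$ are joined by a flight made of manoeuvres of size at most $\delta_i$, each of which starts in $Q$ and satisfies (11) with $\delta_i$.

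Choose such a set $Q_0$, for $i=0$, containing the rest states along the path. For $i\ge1$, choose nested open balls $Q_i\subset Q_0$ about the rest state $X^*$ at $\mathbf r^*$, with radii less than $\eta_i$ and tending to zero. Given $X^0\in Q_0\cap\mathcal M$, pick $X^i\in Q_i\cap\mathcal M$ for $i\ge1$. Join $X^i$ to $X^{i+1}$ by a chain in $Q_i$ with at least one step. Each manoeuvre lasts at least one unit of time, so the resulting flight is defined on $[0,\infty)$. By (11) and Claim 4, the balls converge to $X^*$ and the carrier converges to hover.

Finally, the kernel of $\bar X_j^*$ is $\mathcal N_j(\mathbf r^*)$. If all these spaces vanish, then $X^*\in Q_0\cap\mathcal M$, and one finite chain suffices. $\square$

**Remark 4.** The controls are open loop and use the exact inertia ratios. We give no bound on the durations, and the small amplitudes in the proofs make them long. Rolling resistance and friction against spin are outside the model, and the obstructions in Theorems 2 and 3 need not survive their addition.

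## IV. Examples

The table lists the largest numbers of balls permitted by Corollary 1 and Theorem 3.

| Rolling balls | From rest to rest at every nearby placement | Asymptotically to rest from almost every state near rest |
|---|---|---|
| One inertia ratio, equal radii | 3 | 5 |
| One inertia ratio, radii not all equal | 4 | 6 |
| Pairwise distinct inertia ratios | no limit | no limit |

*Four marbles.* Four identical homogeneous balls at rest at the corners of a square satisfy $r_1-r_2+r_3-r_4=0$. They keep this relation under every motion of the plate, so they always form a possibly degenerate parallelogram. Replace one of them by a homogeneous ball of any other radius. The centres are no longer coplanar, and the four balls can now be sent independently to any nearby positions.

*Five marbles.* Five identical balls that start exactly at rest remain an affine image of their initial placement, even in the limit $t\to\infty$. By Theorem 3(a), almost every sufficiently small disturbance removes this restriction and allows them to converge to a prescribed placement in the same component of $\mathcal P$.

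*An attracting oscillation.* The mechanism behind (9) can be seen in closed form. Suppose that on part of a pattern
$$\psi=\psi_1\sin t,\qquad\vartheta=(\theta_1\sin t,\,-\theta_0)^T,$$
with $\theta_0,\theta_1>0$ and $0<\psi_1\le\gamma$. The plate leans steadily in one direction, rocks in the other, and yaws in phase with the rocking. By (5), each period contributes
$$(1-\kappa)\,\theta_1(\theta_1-\kappa\psi_1\theta_0)\int_0^{2\pi}\cos^2t\,\cos(\kappa\psi_1\sin t)\,dt$$
to the entry $B_{11}$, and the integral is positive. The term $\theta_1^2$ is the centrifugal repulsion, which is all that remains when $\kappa=0$. For a rolling ball, the contribution becomes attractive as soon as $\kappa\psi_1\theta_0>\theta_1$.
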